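# Maximin Preference Aggregation from Examples: Where the Hardness Begins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huelsman and Truszczyński proved that it is NP-complete to decide whether some ranking preference formula satisfies at least $k$ examples of every agent. We locate the values of $k$ for which this happens. Suppose that each of $l$ agents supplies $m$ strict examples, and put $D=\min\{\sqrt{lm},\,l^{3/2}\}$. A suitable formula always exists when $k\le m/2-13D$. For an absolute constant $c>0$, the problem is NP-complete at every efficiently computable target $k$ with $\max\{1,\,m/2-cD\}\le k<m$, when $l$ grows and $m$ is an efficiently computable, polynomially bounded function of $l$. The transition is thus determined up to a constant factor in its second-order term. We also show that, for every fixed $m\ge2$, it is NP-hard to give every agent one satisfied example even when $m-1$ each are attainable. For strict examples and a fixed number of ranks, we find the optimal polynomial-time guarantee on the number of violated examples, assuming P $\ne$ NP.

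## 1 INTRODUCTION

A department wants a standing policy for ranking laptop configurations. There are too many configurations to list, so each member submits some comparisons between pairs of them. The department then looks for a policy that respects as many comparisons as possible for its least satisfied member. How much can it promise in advance, and how difficult is it to do better?

Huelsman and Truszczyński [16] formalized this task as the problem LRPF: given one set of examples per agent and a target $k$, decide whether some ranking preference formula satisfies at least $k$ examples from each set. They proved that LRPF is NP-complete, by a reduction with $k=1$. Their theorem does not say which other targets are hard, or whether the hardness persists when agents supply many examples.

We answer these questions. Let each of $l$ agents supply $m$ strict examples, and write
$$D(l,m)=\min\{\sqrt{lm},\;l^{3/2}\}.$$
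Our main result, Theorem 1, shows that LRPF passes from always having the answer "yes" to being NP-complete at
$$k=\frac m2-\Theta\big(D(l,m)\big).$$
It remains NP-complete at every positive target from there up to $m-1$. The hardness statement concerns growing $l$, with $m$ and $k$ efficiently computable from $l$ and polynomially bounded. The existence statement holds for all $l$ and $m$. In particular, all agents can have half of their examples satisfied, up to a loss of $13l^{3/2}$ that depends neither on the number of examples nor on the size of the domain.

We also strengthen NP-completeness to optimal gap statements. Fix $r\ge2$ and $e\ge1$, and suppose that a model with $r$ ranks violates at most $e$ strict examples per agent. Then a model with $r$ ranks and at most $re-1$ violations per agent can be found in polynomial time. Whenever $re-1>e$, achieving $re-2$ is NP-hard, even with arbitrarily many ranks.

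Section 2 gives definitions and the results we use. Section 3 proves the main theorem, and Section 4 treats approximation. Section 5 considers indifference examples and a fixed number of agents. Section 6 reviews related work, and Section 7 lists what remains open.

## 2 BACKGROUND

Alternatives are tuples of attribute values from a combinatorial domain, which is part of the input. An *example* is a statement $u\succ v$ (a *strict* example) or $u\approx v$ about two distinct alternatives. We identify $u\approx v$ with $v\approx u$. An example set is *strict* if all its examples are strict, and *consistent* if some total preorder satisfies all of them. An example that is not satisfied is *violated*.

A *ranking preference formula* (RPF) is a tuple $(\varphi_1,\dots,\varphi_{r-1})$ of propositional formulas. The rank of an alternative is the index of the first formula it satisfies, or $r$ if it satisfies none. Smaller ranks are preferred.

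**Problem 1** (LRPF [16])**.** *Given an integer $k$ and example sets $\varepsilon_1,\dots,\varepsilon_l$, decide whether some RPF satisfies at least $k$ examples from each $\varepsilon_i$. If so, the instance is called valid.*

Let $V$ be the set of alternatives that occur in the examples. An RPF with $r-1$ formulas induces a total preorder on $V$ with at most $r$ classes. Conversely, every such preorder is induced by an RPF of this length and of polynomial size, obtained by listing the members of each class but the last in a disjunction [16, Proposition 2].

We may therefore work with total preorders, and LRPF is in NP. Our reductions use abstract alternatives, which can be encoded with $\lceil\log_2|V|\rceil$ binary attributes. For strict examples it is enough to consider linear orders, since breaking ties preserves every satisfied example.

We use the Borsuk–Ulam theorem: a continuous odd map from a sphere centred at the origin of $\mathbb R^{l+1}$ to $\mathbb R^l$ has a zero. We also use three further results. The first is the recent solution of the Komlós conjecture. Throughout, $K=3\sqrt{2\pi}<7.52$.

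**Fact 1** (Guo, Fang and Lu [13, Theorem 1.1]; see also [17])**.** *If $w_1,\dots,w_p\in\mathbb R^l$ have Euclidean norm at most $\rho$, there are signs $s_j\in\{\pm1\}$ with $\|\sum_j s_jw_j\|_\infty\le K\rho$.*

By the argument of Lovász, Spencer and Vesztergombi [21], it follows that for every $y\in[0,1]^p$ there is $y'\in\{0,1\}^p$ with
$$\Big\|\sum_j(y'_j-y_j)w_j\Big\|_\infty\le K\rho. \tag{1}$$
Indeed, suppose that all $y_j$ are multiples of $2^{-t}$. Apply Fact 1 to the indices at which $y_j$ is an odd multiple, and move each such $y_j$ by $s_j2^{-t}$. This produces multiples of $2^{-(t-1)}$ at a cost of at most $2^{-t}K\rho$. Summing over $t$ proves (1) for dyadic $y$, and a limit gives the general case.

An instance of *set splitting* is a family of four-element sets. A map $\chi$ from the elements to $\{\pm1\}$ *splits* a set $S$ if $\sum_{x\in S}\chi(x)=0$.

**Fact 2** (Guruswami [15], in the form of Spielman and Zhang [25, Lemma 3.2])**.** *There is a constant $\gamma>0$ such that, for instances in which each element lies in at most three sets, it is NP-hard to distinguish yes-instances, where some map splits all sets, from no-instances, where every map fails to split at least a $\gamma$ fraction of them.*

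**Fact 3** (Brandts, Wrochna and Živný [9, Theorem 1.2])**.** *Fix $q\ge2$ and $1\le g\le m$ with $g/m<(q-1)/q$. Consider variables with $q$ possible values and clauses of $m$ not necessarily distinct literals of the form "$x\ne j$". It is NP-hard to distinguish instances in which some assignment satisfies at least $g$ literals of every clause from those in which every assignment falsifies all literals of some clause.*

## 3 COMPLEXITY

We first establish the range in which every instance is valid. Given strict example sets, define $A(u,v)\in\{-1,0,1\}^l$ by
$$A_i(u,v)=\mathbf 1[(u\succ v)\in\varepsilon_i]-\mathbf 1[(v\succ u)\in\varepsilon_i].$$
The *gain* of a vector of heights $z\in\mathbb R^V$ is
$$g(z)=\sum_{\{u,v\}\subseteq V}A(u,v)\operatorname{sgn}(z_u-z_v)\in\mathbb R^l,$$
where $\operatorname{sgn}0=0$. The gain depends only on the preorder induced by $z$, in which higher alternatives are preferred. A linear order with gain $g$ satisfies exactly $(|\varepsilon_i|+g_i)/2$ examples of agent $i$.

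**Proposition 1.** *For $l$ strict example sets of size at most $m$, some linear order has $\|g\|_\infty\le K\sqrt{2lm}$.*

*Proof.* For $v\in W\subseteq V$, let $b(v,W)=\sum_{u\in W\setminus\{v\}}A(v,u)$. For each $i$ we have $|b_i(v,W)|\le|W|$ and $\sum_{v\in W}|b_i(v,W)|\le2m$. Hence
$$\sum_{v\in W}\|b(v,W)\|_2^2\le2lm|W|,$$
and some $v\in W$ has $\|b(v,W)\|_2\le\sqrt{2lm}$. Repeatedly removing such an alternative gives an enumeration $v_1,\dots,v_n$ of $V$ in which every vector $b_j=b(v_j,\{v_j,\dots,v_n\})$ has norm at most $\sqrt{2lm}$.

Choose signs $s_j$ for these vectors by Fact 1. For $j=n,\dots,1$, place $v_j$ above all of $v_{j+1},\dots,v_n$ if $s_j=1$, and below all of them otherwise. The resulting order has gain $\sum_js_jb_j$. □

To remove the dependence on $m$, we extend the gain continuously from integer heights. For $x\in\mathbb R^V$, let $Z(x)$ be the random integer vector with independent coordinates such that $Z_v\in\{\lfloor x_v\rfloor,\lceil x_v\rceil\}$ and $\mathbb EZ_v=x_v$. Put
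$$F(x)=\mathbb E\,g(Z(x)).$$
Since $\Pr[Z_v=j]=\max\{0,1-|x_v-j|\}$, the map $F$ is continuous and odd. It agrees with $g$ on integer vectors.

Let $\Gamma(x)$ be the graph on $V$ that joins distinct $u$ and $v$ when $|x_u-x_v|<2$. Rounding moves each coordinate by less than 1. Thus a nonadjacent pair is in the same strict order under every rounding of $x$.

**Proposition 2.** *There is $x\in\mathbb R^V$ such that $F(x)=0$ and $\Gamma(x)$ has maximum degree at most $l$ and at most $l^2$ edges.*

*Proof.* It suffices to find a zero of $F$ for which $\Gamma(x)$ contains no forest with $l+1$ edges. The components of $\Gamma(x)$ then have sizes $t_j+1$ with $\sum_jt_j\le l$. So all degrees are at most $l$, and there are at most $\sum_jt_j(t_j+1)/2\le l^2$ edges.

If $|V|\le l+1$, take $x=0$. Otherwise, for each forest $T$ on $V$ with $l+1$ edges, orient the edges arbitrarily and define
$$L_T:\mathbb R^V\to\mathbb R^{l+1},\qquad L_Tx=(x_u-x_v)_{uv\in T}.$$
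This map is onto because $T$ is a forest. Hence $\det(L_TB)$ is a nonzero polynomial in the entries of a $|V|\times(l+1)$ matrix $B$. There are finitely many forests, so we can choose $B$ such that all the matrices $L_TB$ are invertible.

For sufficiently large $R$, every $w\in\mathbb R^{l+1}$ with $\|w\|_2=R$ then satisfies $\|L_TBw\|_\infty\ge2$ for all $T$. This says that $\Gamma(Bw)$ contains none of these forests. By the Borsuk–Ulam theorem, the map $w\mapsto F(Bw)$ vanishes somewhere on this sphere. □

The map $F$ is piecewise quadratic, so (1) cannot be applied to all coordinates at once. However, it is affine in the coordinates whose integer parts have a given parity. This lets us round in two steps.

**Proposition 3.** *For $l$ strict example sets of arbitrary sizes, some linear order has $\|g\|_\infty\le(2+\sqrt2)Kl^{3/2}<26\,l^{3/2}$.*

*Proof.* Take $x$ from Proposition 2 and let $Q=\prod_v[\lfloor x_v\rfloor,\lceil x_v\rceil]$. For $y\in Q$,
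$$F(y)=\sum_{\{u,v\}}A(u,v)\,\phi_{uv}(y),\qquad \phi_{uv}(y)=\mathbb E\operatorname{sgn}(Z_u(y)-Z_v(y)).$$
Every rounding of $y$ is a rounding of $x$. Thus $\phi_{uv}$ is constant on $Q$ unless $uv$ is an edge of $\Gamma(x)$.

For $h\in\{0,1\}$, let $P_h$ consist of the $v$ for which $x_v$ is not an integer and $\lfloor x_v\rfloor\equiv h\pmod2$. Fix the coordinates outside $P_h$ anywhere in their intervals. We examine $\phi_{uv}$ as a function of the remaining coordinates.

- If $u,v\notin P_h$, it is constant.
- If $u,v\in P_h$ and $\lfloor x_u\rfloor=\lfloor x_v\rfloor$, then $Z_u-Z_v\in\{-1,0,1\}$. Hence $\phi_{uv}(y)=y_u-y_v$.
- If $u,v\in P_h$ and $\lfloor x_u\rfloor\ne\lfloor x_v\rfloor$, these integers differ by at least 2. Hence $\phi_{uv}$ is constant.
- If $u\in P_h$ and $v\notin P_h$, put $a=\lfloor x_u\rfloor$. Then $\phi_{uv}$ is affine in $y_u$ with slope $\mathbb E[\operatorname{sgn}(a+1-Z_v)-\operatorname{sgn}(a-Z_v)]$. The slope lies in $[0,1]$ because $Z_v$ is an integer.

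So $F$ is affine in $(y_u)_{u\in P_h}$. Only the at most $l$ edges of $\Gamma(x)$ at $u$ contribute to the coefficient vector of $y_u$. That vector therefore has entries of absolute value at most $l$, and Euclidean norm at most $l^{3/2}$.

Starting from $x$, use (1) to round the coordinates in $P_0$, and then use it again for $P_1$. Since $F(x)=0$, we obtain an integer vector $z\in Q$ with $\|g(z)\|_\infty\le2Kl^{3/2}$.

It remains to break ties. Every pair tied in $z$ is an edge of $\Gamma(x)$, so there are at most $l^2$ such pairs. Restrict each example set to these pairs, and delete any two opposite examples in the same set, as they cancel in $A$. Proposition 1 gives a linear order whose gain on the restricted sets is at most $\sqrt2Kl^{3/2}$ in maximum norm. Break the ties of $z$ according to this order. Tied pairs contribute nothing to $g(z)$, so the two gains add. □

We turn to hardness, where it is convenient to count violations. Call a family of example sets *$e$-feasible* if some total preorder violates at most $e$ examples from each set. When all sets have size $m$, this is the same as validity with $k=m-e$.

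A family of at most $l$ sets of size at most $m$ can be *padded* to exactly $l$ sets of size $m$, using strict examples on fresh disjoint pairs. Padding preserves consistency and strictness, and does not affect $e$-feasibility.

Our first reduction handles values of $e$ that are small compared with $l$.

**Proposition 4.** *Given a graph $G$ with $h$ edges and an integer $e\ge1$, one can construct, in time polynomial in $|G|$ and $e$, a family of $3h+e+1$ consistent strict example sets of size $e+1$ that is $e$-feasible if and only if $G$ is 3-colourable.*

*Proof.* For each vertex $v$, introduce alternatives $(v,j)$ and examples $a_{v,j}=((v,j)\succ(v,j+1))$, where $j\in\mathbb Z_3$. Every total preorder violates at least one of these three examples, and any one of them can be the only one violated. For each edge $uv$ and each $j$, call $\{a_{u,j},a_{v,j}\}$ an *edge set*. Reading the index of a violated example as a colour, we see that the edge sets are 1-feasible exactly when $G$ is 3-colourable.

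Take a set $W$ of $e+2$ fresh alternatives with a distinguished member $w_0$. For each $w\in W\setminus\{w_0\}$, add the example set $\{w\succ w':w'\in W\setminus\{w\}\}$. A linear order violates at most $e$ examples from each of these sets exactly when $w_0$ is last in $W$.

Finally, add $e-1$ examples of the form $w_0\succ w$ to each edge set. All of them are violated when $w_0$ is last. The resulting family is thus $e$-feasible exactly when the original edge sets are 1-feasible. □

The second reduction reaches below one half by the same order of magnitude as Propositions 1 and 3.

**Proposition 5.** *Let $\eta=\gamma/10^5$. Suppose we are given an instance as in Fact 2 with $s$ elements, an integer $l\ge96s$, and an even integer $\mu\ge l/2$. In time polynomial in $l$ and $\mu$, one can construct at most $l$ consistent strict example sets of size $\mu$ such that:*

1. *for a yes-instance, some linear order satisfies exactly $\mu/2$ examples from every set;*
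2. *for a no-instance, every total preorder satisfies at most $\mu/2-\eta D(l,\mu)$ examples from some set.*

*Proof.* (Construction) We may assume that every element lies in some set. Take $t$ disjoint copies of the instance, where $t$ is the largest even integer with $ts\le l/48$. Let $X$ be the resulting ground set, $\mathcal S$ the resulting family, and $n=|X|$. Then $n$ is even and
$$l/96<n\le l/48,\qquad n/4\le|\mathcal S|\le 3n/4.$$
The alternatives are the elements of $X$ and a set $Y$ of $n$ new ones. Let $b$ be the largest power of two not exceeding $\min\{n,\mu/(4n)\}$; this minimum is at least 1. We have $n^2b\ge\frac12\min\{n^3,\mu n/4\}$, and so
$$n\sqrt b\ge D(l,\mu)/1400. \tag{2}$$

Define *tests* $T_S=S\times Y$ for $S\in\mathcal S$, and $T_y=X\times\{y\}$ for $y\in Y$. There are at most $2n$ tests. Each member of $\mathcal S$ meets at most eight others, so greedy colouring divides the tests $T_S$ into nine classes of pairwise disjoint tests. The tests $T_y$ form a tenth such class. Cut each class into as few *blocks* of at most $b$ tests as possible. The number of blocks is at most $2n/b+10\le12n/b$.

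Let $H$ be the Sylvester–Hadamard matrix of order $b$, which has entries $\pm1$ and satisfies $H^{\mathsf T}H=bI$. For each block $T_1,\dots,T_p$, each row $h$ of $H$ and each sign $\sigma$, create an example set. For every $j\le p$ and $(x,y)\in T_j$, it contains $x\succ y$ if $\sigma H_{hj}=1$, and $y\succ x$ otherwise.

These sets are consistent. For a block of tests $T_S$, the examples ask for some elements of $X$ to be above all of $Y$ and for others to be below all of $Y$. For a block of tests $T_y$, the roles of $X$ and $Y$ are exchanged. There are at most $24n$ sets, each of even size at most $4nb\le\mu$.

Finally, for each such set $\varepsilon$, take a set $P$ of $\mu-|\varepsilon|$ strict examples on fresh disjoint pairs, and let $\bar P$ consist of their reversals. Replace $\varepsilon$ by the two sets $\varepsilon\cup P$ and $\varepsilon\cup\bar P$. This gives at most $48n\le l$ consistent sets of size $\mu$.

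Given a linear order, let $M(x,y)=1$ if $x$ is above $y$, and $M(x,y)=-1$ otherwise. Put $f(T)=\sum_{(x,y)\in T}M(x,y)$. Before the final replacement, the set indexed by a block, $h$ and $\sigma$ has gain
$$\sigma\sum_{j\le p}H_{hj}f(T_j). \tag{3}$$

(Yes-instances) Use a splitting map on half of the copies and its negative on the others. Put the positive elements above $Y$ and the negative elements below $Y$. Every set is split and exactly half of $X$ is positive, so $f(T)=0$ for every test. All gains (3) vanish. Order the fresh pairs so that half of each $P$ is satisfied.

(No-instances) It suffices to consider a linear order. Let $\chi$ be $1$ on the highest $n/2$ elements of $X$ and $-1$ on the others. The elements of $X$ above a given $y$ form a top segment of $X$ of size $(n+f(T_y))/2$. Therefore
$$\sum_{x\in X}|M(x,y)-\chi(x)|=|f(T_y)|.$$
For each $S\in\mathcal S$, the triangle inequality gives
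$$n\Big|\sum_{x\in S}\chi(x)\Big|\le|f(T_S)|+\sum_{x\in S}\sum_{y\in Y}|M(x,y)-\chi(x)|.$$
At least $\gamma n/4$ sets are not split by $\chi$, and for these the left side is at least $2n$. Each element lies in at most three sets, so summing over $S$ yields
$$\frac{\gamma n^2}{2}\le\sum_S|f(T_S)|+3\sum_y|f(T_y)|.$$
Thus $\sum_T|f(T)|\ge\gamma n^2/6$. By Cauchy–Schwarz, $\sum_Tf(T)^2\ge\gamma^2n^3/72$. Some block therefore has $\sum_jf(T_j)^2\ge\gamma^2n^2b/864$. Since the columns of $H$ are orthogonal,
$$\frac1b\sum_{h=1}^b\Big(\sum_jH_{hj}f(T_j)\Big)^2=\sum_jf(T_j)^2.$$
For this block and some $h$ and $\sigma$, the gain (3) is at most $-\gamma n\sqrt b/30$.

Let $\varepsilon$ be the corresponding set. At least one of its paddings $P$ and $\bar P$ is at most half satisfied. The union of that padding with $\varepsilon$ has at most $\mu/2-\gamma n\sqrt b/60$ satisfied examples. By (2), this is at most $\mu/2-\eta D(l,\mu)$. □

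We can now prove the main result.

**Theorem 1.** *There is an absolute constant $c>0$ with the following properties. Consider LRPF instances with $l$ agents, each having exactly $m$ strict examples.*

*(a) If $k\le m/2-13D(l,m)$, every instance is valid.*

*(b) Let $m=m(l)$ and $k=k(l)$ be integer functions computable in time polynomial in $l$, with $m$ polynomially bounded. Suppose that for all sufficiently large $l$,*
$$\max\{1,\;m/2-cD(l,m)\}\le k\le m-1.$$
*Then LRPF restricted to instances with parameters $(l,m(l),k(l))$ is NP-complete, even if every agent's example set is consistent.*

*Proof.* Part (a) follows from Propositions 1 and 3, because a linear order satisfies $(m+g_i)/2$ examples of agent $i$. We prove (b) with $c=\eta/2$.

(Membership) Guess a total preorder on $V$ and count the satisfied examples.

(Hardness) From an instance of SAT, compute an equivalent 3-colouring instance with $h$ edges [12] and an equivalent instance as in Fact 2 with $s$ elements. Choose a polynomially bounded $l\ge\max\{6h+2,\,96s,\,4/\eta\}$ large enough for the hypothesis to hold. Compute $m$, $k$ and $e=m-k$. Note that $1\le e\le m-1$.

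If $e\le l/2$, Proposition 4 gives at most $l$ sets of size $e+1\le m$. Padding completes the reduction.

If $e>l/2$, put $\mu=2\min\{e,\lfloor m/2\rfloor\}$. Then $l/2<e\le\mu\le m$, so Proposition 5 applies. For a yes-instance, some order violates only $\mu/2\le e$ examples from each set.

For a no-instance, every total preorder violates at least $\mu/2+\eta D(l,\mu)$ examples from some set. This exceeds $e$ if $\mu=2e$. Otherwise $\mu\ge m-1\ge m/2$, and
$$\frac\mu2+\eta D(l,\mu)\;\ge\;\frac{m-1}2+\frac{\eta}{\sqrt2}D(l,m)\;>\;\frac m2+\frac\eta2D(l,m)\;\ge\; m-k=e.$$
The strict inequality uses $D(l,m)\ge l/\sqrt2$ and $l\ge4/\eta$. Hence the family is $e$-feasible exactly for yes-instances, and we again finish by padding. □

The target $k=m$ must be excluded from (b). It asks whether the union of the example sets is consistent, which can be tested in polynomial time [16].

## 4 ALGORITHMS AND APPROXIMATION

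Huelsman and Truszczyński ask whether limiting the RPFs might permit efficient algorithms. We consider a limit on the number of formulas, leaving their sizes unrestricted. Suppose that a short RPF is known to satisfy all but a few examples of each agent. The next two propositions determine what can be recovered from this promise.

**Proposition 6.** *Fix $r\ge2$. Given strict example sets and an integer $e\ge1$, suppose that some RPF with $r-1$ formulas violates at most $e$ examples from each set. Then one can find in polynomial time an RPF with $r-1$ formulas that violates at most $re-1$ examples from each set.*

*Proof.* Regard the distinct examples $a_1,\dots,a_N$ as the arcs of a digraph. Consider the polytope of vectors $d\in[0,1]^N$ such that every example set has total weight at most $e$, and every directed walk with $r$ arcs has weight at least 1, counting multiplicity. It has polynomially many constraints. A preorder with at most $r$ classes violates an arc of every such walk. The indicator vector of the promised RPF's violations therefore lies in the polytope.

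We first find a point of the polytope with no coordinate equal to $1/r$. Because the polytope contains an integer point, minimizing or maximizing coordinate $j$ gives a point $d^{(j)}$ with $d^{(j)}_j\ne1/r$. For each $i$, the polynomial $\sum_{j=1}^N\theta^j(d^{(j)}_i-1/r)$ is nonzero and has degree at most $N$. Some $\theta\in\{1,\dots,N^2+1\}$ is a root of none of these polynomials. Take
$$d=\frac{\sum_j\theta^jd^{(j)}}{\sum_j\theta^j}.$$

Keep the arcs of weight less than $1/r$. They contain no walk with $r$ arcs. Give each alternative a height equal to the length of the longest kept walk starting at it. This uses at most $r$ heights and satisfies all kept examples. Every discarded example has weight greater than $1/r$, so each agent loses fewer than $re$ examples. □

**Proposition 7.** *In each of the following cases, with $r$, $e$ and $m$ fixed, it is NP-hard to distinguish families of consistent example sets of size $m$ for which some RPF with $r-1$ formulas violates at most $e$ examples from each set, from families for which every total preorder violates all examples of some set.*

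*(a) The examples are strict, $r\ge2$, $(r-1)e\ge2$ and $m=re-1$.*

*(b) Indifference examples are allowed, $r=2$, $e=1$ and $m\ge2$.*

*Proof.* Put $q=r$ in case (a) and $q=m+1$ in case (b). In both cases $m-e\ge1$ and $(m-e)/m<(q-1)/q$, so Fact 3 applies with $g=m-e$.

We first arrange that each clause involves $m$ distinct variables. Replace every variable by $q(m-1)+1$ copies. Replace every clause by all clauses obtained by choosing pairwise distinct copies for its $m$ variable occurrences. An assignment to the original variables extends by copying. Conversely, given an assignment to the copies, give each original variable a value taken by at least $m$ of its copies. If this falsifies all literals of an original clause, the same happens in one of the new clauses. Both sides of the promise are preserved.

For each variable $x$, introduce alternatives $x_1,\dots,x_q$ and examples $a_{x,1},\dots,a_{x,q}$, as follows:
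$$\text{(a)}\quad x_1\succ x_2,\ \dots,\ x_{q-1}\succ x_q,\ x_q\succ x_1;$$
$$\text{(b)}\quad x_1\approx x_2,\ \dots,\ x_{q-1}\approx x_q,\ x_q\succ x_1.$$
Every total preorder violates at least one of them. Any prescribed one can be the only violation, using $q=r$ classes in case (a) and at most two classes in case (b).

For each clause, create an agent who has the example $a_{x,j}$ for each literal "$x\ne j$". These examples are on disjoint pairs, so the agent is consistent.

Suppose that an assignment satisfies at least $m-e$ literals per clause. For each variable, violate only the example indexed by its value, using the same $r$ ranks for all variables. Each agent then has at most $e$ violations.

Conversely, given a total preorder, assign to each variable the index of a violated example. If all literals of a clause are false, all examples of its agent are violated. □

Part (a) shows that the bound $re-1$ is optimal unless P $=$ NP, whatever language is used to describe the output preorder. In the only excluded case, $r=2$ and $e=1$, Proposition 6 already achieves $e$ violations.

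Taking $e=1$ and $r=m+1$ gives the following strengthening of the theorem of [16]. *For every fixed $m\ge2$, with $m$ consistent strict examples per agent, it is NP-hard to distinguish instances that are valid for $k=m-1$ from instances that are invalid for $k=1$.*

## 5 FURTHER RESULTS AND DISCUSSION

Theorem 1 assumes strict examples, and its hardness part lets the number of agents grow. We now examine each assumption. With indifference examples and sufficiently large $m$, the leading term changes from $m/2$ to $m/3$.

**Proposition 8.** *Consider LRPF with $l$ agents and $m$ examples each, allowing indifference. Put $\Lambda=(lm^2\ln(2l))^{2/5}$.*

*(a) If $k\le m/3-3\Lambda$, every instance is valid.*

*(b) Let $m(l)$ and $k(l)$ be polynomially bounded integer functions computable in time polynomial in $l$. If $(m+4)/3\le k\le m-1$ for all large $l$, the problem with these parameters is NP-complete, even for consistent agents.*

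*Proof.* (a) Put $T=lm/\sqrt\Lambda$. Call an alternative *heavy* if it occurs in more than $T$ examples of some agent. There are at most $2lm/T=2\sqrt\Lambda$ heavy alternatives. A pair supports three possible examples, so each agent has at most $6\Lambda$ examples between heavy alternatives.

Give the heavy alternatives height 0, and give the others independent uniform heights in $\{-1,0,1\}$. Every remaining example is satisfied with probability $1/3$. Each agent's expected number of satisfied examples is thus at least $m/3-2\Lambda$.

Fix an agent, and let $c_v$ count her examples involving a non-heavy alternative $v$. Changing the height of $v$ changes her count by at most $c_v$, and $\sum_vc_v^2\le2mT$. By McDiarmid's inequality [23], the count falls at least $\Lambda$ below its mean with probability at most
$$\exp\!\big(-2\Lambda^2/(2mT)\big)=\frac1{2l}.$$
A union bound completes the proof.

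(b) Let $e=m-k$, $t=\lceil(3e-1)/2\rceil$ and $t'=\lfloor(3e-1)/2\rfloor$. Then $e\le t'\le t\le m-2$. Take $t$ fresh disjoint pairs $(u_j,v_j)$. Give one agent the examples $u_j\succ v_j$ for $j\le t$, and another the examples $v_j\succ u_j$ for $j\le t'$.

If both agents have at most $e$ violations, then at least $(t-e)+(t'-e)=e-1$ of the pairs are untied. Exactly $e-1$ is attainable: put $v_j$ above $u_j$ on the first $t'-e$ pairs, do the opposite on the next $t-e$, and tie the rest.

Now take the two-example edge sets from the proof of Proposition 4, and add all $t$ examples $u_j\approx v_j$ to each. The whole family is $e$-feasible exactly when the graph is 3-colourable. For a graph with $h$ edges, it suffices to choose a large enough $l\ge3h+2$ and pad. □

Here $\Lambda=o(m)$ whenever $m/(l\ln(2l))^2\to\infty$.

For strict examples and a fixed number of agents, Theorem 1(a) guarantees $m/2-O(1)$ examples each. The leading term of the hardness threshold is still $m/2$, already for two agents.

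**Proposition 9.** *Fix $l\ge2$ and $0<\delta<1$. Let $k(m)$ be an integer function computable in time polynomial in $m$, with $m/2+m^\delta\le k(m)\le m-m^\delta$ for all large $m$. Then LRPF with $l$ consistent strict example sets of size $m$ and target $k(m)$ is NP-complete.*

*Proof.* We reduce from feedback arc set [12]: given a loopless digraph with $h$ arcs and an integer $f\le h$, decide whether some vertex order violates at most $f$ arcs. Choose a sufficiently large, polynomially bounded $m$ with $m^\delta\ge h$. Put $e=m-k(m)$, so that $e\ge f$.

Take two disjoint copies of the digraph. For each arc $uv$ in either copy, introduce an alternative $w_{uv}$. Give $u\succ w_{uv}$ to the first agent and $w_{uv}\succ v$ to the second. On $2(e-f)$ fresh disjoint pairs, give the two agents opposite strict examples. Both sets are consistent, and their size is at most $2h+2e\le m$. Pad the family.

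(⇒) Suppose that a vertex order violates at most $f$ arcs, and use it in both copies. For a satisfied arc, put $w_{uv}$ between its endpoints. For a violated arc, put $w_{uv}$ above all vertices in the first copy and below all vertices in the second. Let each agent have her way on half of the fresh pairs. Each has at most $f+(e-f)=e$ violations.

(⇐) Suppose that a linear order gives each agent at most $e$ violations. The fresh pairs account for $2(e-f)$ violations in total, leaving at most $2f$. Every violated arc forces a violation of one of its two examples. Hence at most $f$ arcs are violated in one of the copies. □

Propositions 1 and 3 are existence statements, which is all that the decision problem requires. The order in Proposition 1 can also be computed, with a larger constant, in polynomially many real arithmetic operations using the signing algorithm of [14]. Our proof of Proposition 3 does not give a polynomial-time algorithm.

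Fact 1 is needed only for the precise order of the second term. Using Banaszczyk's older bound [3] in its place replaces $K$ by $O(\sqrt{\log(2l)})$. Theorem 1(a) then loses this factor, and no hardness result changes.

## 6 RELATED WORKS

When every agent compares all pairs according to a linear order, LRPF becomes the Kendall tau centre problem. Biedl, Brandenburg and Deng [6] proved it NP-hard for four rankings, and Madarasi [22] recently did so for three. Peters [24] and Madarasi [22] also settled Kemeny aggregation for three voters. Brandenburg, Gleißner and Hofmeier [8] studied aggregation of partial orders. These results concern the hardness of computing an optimum. Theorem 1 identifies the targets at which hardness occurs, including targets below one half. Our hard instances use incomplete comparisons, so they do not subsume the results for complete rankings. The arc subdivision in Proposition 9 is the device used by Dwork et al. [11].

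The closest analogue of Theorem 1(a) that we know is due to Kühn and Osthus [20]. They cut half of the edges of each of $l$ graphs simultaneously, with a loss of order $\sqrt{lm}$. For orders, Proposition 3 shows that the loss stops growing at $m=l^2$. Bhangale, Kopparty and Sachdeva [5] developed approximation algorithms for simultaneous constraint satisfaction. Proposition 8 follows their idea of treating influential variables separately. A jump from guaranteed solvability to NP-completeness is known for satisfiability with bounded variable occurrences [19].

Placing vertices successively at the top or bottom is a classical method for maximum acyclic subgraph [4]. Using topology to obtain exact balance with few divided objects comes from the ham sandwich and necklace theorems [26, 1]. Our additions are the continuous extension of the gain, the forest condition, and the rounding by parity.

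Amplifying a set splitting gap with Hadamard matrices is due to Charikar, Newman and Nikolov [10]. In an order, an element can take many positions relative to $Y$, so their Boolean argument does not apply directly. The tests $T_y$ in Proposition 5 force the required near-Boolean behaviour.

The hardness in Proposition 7 comes from the theorem of Brandts, Wrochna and Živný [9], which extends work of Austrin, Guruswami and Håstad [2]. Our part is the translation to preferences and the matching algorithm. That algorithm combines the usual threshold rounding for deleting long paths, as in [18], with the idea of avoiding the threshold value from algorithms for promise problems [2, 7].

## 7 CONCLUSION

For strict examples, a growing number of agents and polynomially many examples per agent, maximin aggregation passes from guaranteed solvability to NP-completeness at $m/2-\Theta(\min\{\sqrt{lm},l^{3/2}\})$. Even a promise that each agent need lose only one example does not make it easy to satisfy one example each. For strict examples, bounding the number of ranks in the promised model restores a polynomial-time guarantee, and that guarantee is optimal unless P $=$ NP.

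Theorem 1 leaves a constant factor open in the second term. We have not determined the second term when indifference is allowed, or the exact onset of hardness for a fixed number of agents. It also remains open whether an order with loss $O(l^{3/2})$ can always be found in polynomial time.
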